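\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\DeclareMathOperator{\supp}{supp}

\title{A Widder theorem for measure dependent forward performance processes in mean field control with random coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which functions of the wealth distribution can be the initial condition of a regular forward performance process for a continuum of agents who are exposed to both common and idiosyncratic noise. The agents have positive wealth and share the same random market coefficients, and the optimization is of McKean--Vlasov type. Regular means smooth, increasing, strictly concave and of zero volatility, with bounded relative risk tolerance and risk aversion, and with bounded sensitivity of log marginal utility to the population. We prove that an initial condition admits such a process in every market if and only if it does so in one market with three regimes, one of which has no common noise. Up to an additive constant, these initial conditions correspond one to one to pairs $(\gamma,\chi)$. Here $\chi$ is a compactly supported measure on risk tolerances, and $\gamma>0$ is the ratio of the aversion to common risk to the aversion to idiosyncratic risk. The case $\gamma=1$ gives the averages of the single agent criteria of Musiela and Zariphopoulou. For every pair we obtain the optimal portfolio explicitly. We also obtain a forward mean field equilibrium under asset specialization, in which relative risk tolerance depends on wealth unless $\chi$ is a point mass.
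\end{abstract}

\noindent\textbf{Keywords:} Forward performance process, Mean field stochastic optimal control, Common noise, Admissible initial condition, Widder's theorem, Power mean

\noindent\textbf{JEL Classification:} G11, C61, C73

\section{Introduction}\label{sec1}

We study the time-consistent criteria by which a large population of investors can be evaluated when the market coefficients are random. In outline, the model is the following. Each agent divides her wealth between a bond and her own stock. The stock has excess return $\mu_t$, loading $\nu_t$ on an idiosyncratic noise and loading $\sigma_t$ on a common noise. The state is the conditional law $m_t$ of wealth given the common information. A criterion is a random field $V(m,t)$ such that $V(m_t,t)$ is a supermartingale for every strategy of the population, and a martingale for an optimal one.

For a single agent, such forward criteria are well understood when they have zero volatility. They solve an ill-posed equation, so most initial utilities admit no solution. Musiela and Zariphopoulou \cite{MZ} and Berrier, Rogers and Tehranchi \cite{BRT} identified those that do. The inverse marginal utility must be a mixture $\int y^{-r}\chi(\dd r)$ of powers. The proof linearizes the equation and applies Widder's theory of positive temperatures. The answer does not depend on the particular market coefficients, which is why the agent can revise her model as time passes. Extensions to finite dimensional factor models, again through linearization, are given in \cite{NT,ASS}. Forward criteria with probability distortion are studied in \cite{HSZ}.

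Much less is known for a population. Lacker and Zariphopoulou \cite{LZ} solve the portfolio game under asset specialization for CARA and CRRA utilities. Forward versions are solved for the same preferences by dos Reis and Platonov \cite{RP1,RP3}, and for two CRRA players by Anthropelos, Geng and Zariphopoulou \cite{AGZ}. Broux-Quemerais, Matoussi and Zhou \cite{BMZ} allow the criterion to have a volatility, and their equilibria are of CRRA type. Zariphopoulou \cite{Z} treats general time-monotone preferences when all agents trade in a common market.

Park \cite{Park} proposed to let the forward criterion depend on a measure, to allow random coefficients, and to optimize over McKean--Vlasov dynamics. In that problem the effect of the strategy on $m_t$ is part of the optimization, whereas in a mean field game it is not \cite{CDL}. Park works with exponential, power and logarithmic forms, and names the analysis of admissible initial conditions as a subject for future research. The backward Bellman equation of McKean--Vlasov control is well known \cite{PW}. Its forward version is ill-posed, infinite dimensional and, when both noises are present, not linearized by duality. We know of no earlier description of its solutions.

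In this article we give one. We impose the martingale conditions on the population average $V(m,t)=\int U(x,m,t)\,m(\dd x)$, as is usual in McKean--Vlasov control. Let $\|\eta\|_s$ denote the power mean of order $s$, and let $\varphi_\varrho(y)=(y^{1-\varrho}-1)/(\varrho-1)$. For $\gamma>0$ and a measure $\chi$ with compact support in $(0,\infty)$, Theorem \ref{thm:ex} shows that
\begin{equation}\label{eq:intro}
V(m,t)=\inf_{\eta>0}\Big\{\E[\xi\eta]+\int\varphi_{r/\gamma}\big(e^{rA_t/2}\|\eta\|_{1-r}\big)\chi(\dd r)\Big\},\qquad
A_t=\int_0^t\frac{\mu_s^2}{\nu_s^2+\gamma\sigma_s^2}\,\dd s,
\end{equation}
where $\xi$ has law $m$, is a forward criterion in every market. Theorem \ref{thm:game} turns it into a mean field equilibrium. Our main result, Theorem \ref{thm:main}, is the converse. Suppose that the coefficients follow a finite irreducible Markov chain on which $\sigma^2/(\nu^2+\sigma^2)$ takes the value $0$ and two values in $(0,1)$. Then, up to an additive constant, \emph{every} regular criterion has the form \eqref{eq:intro}. Thus arbitrary nonlinear dependence on the measure adds exactly one real parameter to the single agent theory.

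The converse rests on a divisibility property. The regime without common noise makes the inverse marginal utility $H$ an entire function. In a regime with both noises, the Bellman equation contains a quotient $J^2/H'$, where $J$ is the response of $H$ to the common noise. This quotient can have no poles, and we deduce that $J$ is a constant multiple of $H'$. The constant determines $\gamma$.

Several ingredients are borrowed. Viewing the derivative of a function of a law as a local utility goes back to Machina \cite{Ma}. Power means of wealth are the equally distributed equivalents of Atkinson \cite{At}, whose expected value is studied by Fleurbaey \cite{Fl}. That mixtures of dual utilities are tractable when their components share a dual optimizer is used by Mostovyi, S\^irbu and Zariphopoulou \cite{MSZ}. The passage from control to a game by differentiation in the measure is due to Lasry and Lions \cite{LL}.

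Our results have the following limits. Wealth is positive. The coefficients are common to all agents and, unlike those of \cite{Park}, do not depend on wealth. The converse concerns the regular criteria of Definition \ref{def:reg}, and it uses a regime with $\sigma=0$. Our utilities are in general not functions of a single relative wealth, so we do not classify the solutions of the equations in \cite{AGZ,RP1,RP3}.

Sect.~\ref{sec2} sets up the model and collects auxiliary results. In Sect.~\ref{sec3} we construct the criteria \eqref{eq:intro} and solve the control problem and the game. In Sect.~\ref{sec4} we prove the classification, and Sect.~\ref{sec5} concludes.

\section{Underlying spaces and preliminaries}\label{sec2}

We work on the product of two filtered spaces $(\Omega^0,\cF^0,\mathbb P^0)$ and $(\Omega^1,\cF^1,\mathbb P^1)$ satisfying the usual conditions. They carry the Brownian motions $W^0$ and $W$, respectively, and $\cF^1_0$ is atomless. We write $\E^1$ and $\mathcal L^1$ for the expectation and the law with $\omega^0$ frozen. For $\eta>0$, put $\|\eta\|_s=\E^1[\eta^s]^{1/s}$ if $s\neq0$, and $\|\eta\|_0=\exp\E^1[\log\eta]$.

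A \emph{market} is a choice of $\Omega^0$ and of bounded c\`adl\`ag $\cF^0$-adapted processes $\mu>0$, $\nu\ge0$, $\sigma\geq0$, with $\Sigma=\nu^2+\sigma^2$ bounded away from zero. We set
\[
\lambda^2=\mu^2/\Sigma,\qquad q=\sigma^2/\Sigma\in[0,1].
\]
A strategy $\pi$ is the fraction of wealth held in the stock. It is \emph{admissible} if it is progressively measurable on the product space and bounded on bounded time intervals. The discounted wealth and its conditional law are
\begin{equation}\label{eq:X}
\dd X_t=\pi_tX_t\big(\mu_t\dd t+\nu_t\dd W_t+\sigma_t\dd W^0_t\big),\qquad m_t=\mathcal L^1(X_t).
\end{equation}

Let $\cP$ be the set of probability measures on $(0,\infty)$ with finite moments of all positive and negative orders. A subset of $\cP$ is \emph{bounded} if each moment is bounded on it. Convergence in $\cP$ means weak convergence within a bounded set. Bounded sets are relatively compact, and the empirical measures $m_\bx=\frac1n\sum_i\delta_{x_i}$, $\bx\in(0,\infty)^n$, are dense.

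A function $F$ on $\cP$ is \emph{smooth} if it has linear functional derivatives $D^jF(m)(x_1,\dots,x_j)$ of all orders $j\geq0$ with the following property. All their partial derivatives in the $x_i$ exist, are jointly continuous, and are bounded by polynomials in the $x_i^{\pm1}$, uniformly on bounded subsets of $\cP$. We normalize $D^jF$ to vanish when some $x_i=1$. The Lions derivatives are $\partial_mF=\partial_xDF$ and $\partial_m^2F=\partial_x\partial_{x'}D^2F$. The empirical projection satisfies (see \cite[Vol.~I, Chapter 5]{CD})
\begin{equation}\label{eq:emp}
\partial_{x_i}F(m_\bx)=\tfrac1n\partial_mF(x_i),\qquad
\partial_{x_i}\partial_{x_j}F(m_\bx)=\tfrac1n\partial_x\partial_mF(x_i)\mathbf 1_{\{i=j\}}+\tfrac1{n^2}\partial_m^2F(x_i,x_j).
\end{equation}

A \emph{smooth field of zero volatility} has the form $F(m,t)=F_0(m)+\int_0^t\partial_tF(m,s)\dd s$. Here $F_0$ is deterministic and smooth. The field $\partial_tF$ is $\cF^0$-adapted and smooth in $m$, with deterministic bounds that are locally uniform in $t$. It is right-continuous in $t$, together with all its derivatives.

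\begin{proposition}[It\^o--Wentzell--Lions formula]\label{prop:ito}
Let $F$ be a smooth field of zero volatility, let $\pi$ be admissible, and let the initial wealth have its law in $\cP$. Put $h=\pi X\Sigma/\mu$. Then
\[
\dd F(m_t,t)=\big(\partial_tF+\lambda_t^2\,\cG^{h}F\big)\dd t+\sigma_t\,\E^1\big[\pi_tX_t\,\partial_mF(X_t)\big]\dd W^0_t,
\]
where, with a tilde denoting a conditionally independent copy,
\begin{equation}\label{eq:G}
\cG^hF=\E^1\Big[h\,\partial_mF(X)+\tfrac12h^2\,\partial_x\partial_mF(X)\Big]+\tfrac q2\,\E^1\widetilde\E^1\Big[h\tilde h\,\partial_m^2F(X,\widetilde X)\Big].
\end{equation}
\end{proposition}

For fields with bounded derivatives this is proved in \cite{RP2}; see also \cite[Vol.~II, Section 4.3]{CD}. To obtain our version, compose $F$ with a smooth truncation of $\log x$ and then remove the truncation. Dominated convergence applies because $(m_s)_{s\le t}$ is almost surely bounded in $\cP$.

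A continuous function $G>0$ on $\R$ is \emph{exponentially convex} if all matrices $(G(z_i+z_j))$ are positive semidefinite. This holds if and only if $G(z)=\int e^{rz}\chi(\dd r)$ for a positive measure $\chi$ \cite[Chapter VI]{W41}. In that case $G'/G$ tends to the two ends of $\supp\chi$ as $z\to\pm\infty$. The next lemma is the basic step of \cite{MZ,BRT}.

\begin{lemma}\label{lem:widder}
Let $P(\cdot,t)$, $0\le t\le\tau$, be smooth decreasing diffeomorphisms of $(0,\infty)$. Suppose that $P$ is a classical solution of $\partial_tP=\frac c2(P^2/P_x)_x$, and define $G$ by $P(G(z,t),t)=e^{-z}$. Then
\begin{equation}\label{eq:heat}
\partial_tG+\tfrac c2(G_{zz}-G_z)=0 .
\end{equation}
If $c>0$ is constant, then $e^{z^2/(2c\tau)}G(z,0)$ is exponentially convex.
\end{lemma}

\begin{proof}
Equation \eqref{eq:heat} follows from $\partial_tG=-\partial_tP/P_x$ and $P^2/P_x=-e^{-z}G_z$. By Widder's uniqueness theorem for positive solutions \cite{W44}, $G(\cdot,0)$ is the convolution of $G(\cdot,\tau)$ with a Gaussian density of variance $c\tau$. Expanding the square in that density gives the claim.
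\end{proof}

\begin{lemma}\label{lem:hol}
Let $O\subset\mathbb C$ be a domain containing a compact real interval $I$, and let $B\subset\R^d$ be open. Let $F(w,s)$ be locally bounded on $O\times B$ and holomorphic in $w$. Suppose that for $w\in I$ it is $C^\infty$ in $s$, with each derivative bounded on compact subsets of $I\times B$. Then $s\mapsto F(\cdot,s)$ is $C^\infty$ with values in the holomorphic functions on $O$.
\end{lemma}

\begin{proof}
We work locally in $s$ and fix a compact set $E\subset O$. A $j$-th finite difference of $F$ in $s$, with a step of length $\varepsilon$, is at most $C\varepsilon^j$ on $I$ and is bounded on compact subsets of $O$. By the two-constants theorem it is at most $C'\varepsilon^{j\beta}$ on $E$, where $\beta>0$ does not depend on $j$. Since $j$ is arbitrary, Marchaud's inequalities \cite{JS} bound $F(w,\cdot)$ in every $C^l$ norm, uniformly in $w\in E$. Hence the difference quotients of all orders converge uniformly on $E$.
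\end{proof}

\begin{lemma}\label{lem:ode}
Let $\beta_s$, $0\le s\le1$, be finite positive measures on a compact interval, and let $\phi_s(\varrho)$ be bounded and measurable. Suppose that, for every real $y$, the function $s\mapsto\int e^{y\varrho}\beta_s(\dd\varrho)$ is absolutely continuous with derivative $\int e^{y\varrho}\phi_s(\varrho)\beta_s(\dd\varrho)$. Then $\beta_s=\exp(\int_0^s\phi_{s'}\dd s')\beta_0$. In particular, $\supp\beta_s$ does not depend on $s$.
\end{lemma}

\begin{proof}
Uniqueness of Laplace transforms gives $\beta_s=\beta_0+\int_0^s\phi_{s'}\beta_{s'}\dd s'$. By Gronwall's lemma in total variation, this equation has only one bounded solution.
\end{proof}

\section{Power mean risk preferences}\label{sec3}

We first define the criteria to be classified. We then construct the family \eqref{eq:intro} and solve the two mean field problems for it.

\subsection{The mean field stochastic optimal control}

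\begin{definition}[Measure dependent forward performance process]\label{def:fp}
A smooth field $V$ of zero volatility is a forward performance process if the following hold for every $t_0\ge0$ and every $\cF_0^1$-measurable initial wealth $X_{t_0}=\xi$ with law in $\cP$.
\begin{enumerate}
\item For every admissible $\pi$, the process $V(m_t,t)$, $t\ge t_0$, is a local supermartingale.
\item For some admissible $\pi^*$, it is a local martingale.
\end{enumerate}
\end{definition}

The marginal utility, the interaction kernel and the risk tolerance of $V$ are
\[
p(x;m,t)=\partial_mV(m,t)(x),\qquad L(x,x';m,t)=\partial_m^2V(m,t)(x,x'),\qquad R=-p/p_x .
\]
We often omit the arguments $m$ and $t$.

\begin{definition}[Regularity]\label{def:reg}
The field $V$ is \emph{regular} if there is a constant $K>1$ such that the following hold almost surely.
\begin{enumerate}
\item[(R1)] For all $n$ and $t$, the Hessian of $\bx\mapsto V(m_\bx,t)$ is negative definite.
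\item[(R2)] Everywhere, $p>0$, $p_x<0$ and $1/K\le R/x\le K$.
\item[(R3)] Let $(\bx,t)$ range over a compact set. Then the first time derivative of $\log p(x;m_\bx,t)$, and each of its derivatives of positive order in $\bx$, is bounded uniformly in $x>0$.
\end{enumerate}
\end{definition}

Condition (R2) bounds the relative risk tolerance. Condition (R3) plays the role of a bounded competition weight: a change in the population multiplies marginal utilities by a bounded factor. No functional form is assumed.

Fix $\gamma>0$ and a nonzero finite measure $\chi$ whose support $I$ lies in some interval $[1/K,K]$. Let $\varphi_\varrho(y)=(y^{1-\varrho}-1)/(\varrho-1)$, with $\varphi_1(y)=-\log y$. For $A\ge0$, and $\xi$ on $\Omega^1$ with law $m\in\cP$, we define
\begin{equation}\label{eq:V}
\Phi(\eta,A)=\int\varphi_{r/\gamma}\big(e^{rA/2}\|\eta\|_{1-r}\big)\chi(\dd r),\qquad
\cV_{\gamma,\chi}(m,A)=\inf_\eta\big\{\Phi(\eta,A)+\E^1[\xi\eta]\big\}.
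\end{equation}
The infimum is over the random variables on $\Omega^1$ with law in $\cP$. We also put
\[
\chi_A(\dd r)=e^{r(1-r/\gamma)A/2}\chi(\dd r).
\]

\begin{proposition}\label{prop:V}
There is exactly one $\eta$ with law in $\cP$ such that
\begin{equation}\label{eq:foc}
\xi=\int\|\eta\|_{1-r}^{\,r-r/\gamma}\,\eta^{-r}\,\chi_A(\dd r).
\end{equation}
It attains the infimum in \eqref{eq:V}. The function $\cV_{\gamma,\chi}$ is smooth in $(m,A)$ and satisfies (R1)--(R3) with $A$ in place of $t$. Its marginal utility $p=p(x;m,A)$ is the solution of
\begin{equation}\label{eq:p}
x=\int\|\eta\|_{1-r}^{\,r-r/\gamma}\,p^{-r}\,\chi_A(\dd r),
\end{equation}
so that $\eta=p(\xi;m,A)$. For bounded $A$ we have
\begin{equation}\label{eq:bound}
|\log p(x;m,A)|\le C\big(1+|\log x|+B(m)\big),\qquad B(m)=\log\int\big(x^{K^2}+x^{-K^2}\big)m(\dd x).
\end{equation}
\end{proposition}

\begin{proof}
Put $\alpha=1/\gamma$. For $\ell\in C(I)$, let $z^\ell(x)$ be the solution $z$ of
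\begin{equation}\label{eq:z}
\log x=\log\int e^{r(z+(\alpha-1)\ell(r))}\chi_A(\dd r).
\end{equation}
The derivatives of the right side in $(z,\ell,A)$ are cumulants of probability measures on $I$, so they are bounded uniformly in $z$. The first derivative in $z$ lies in $[1/K,K]$. Hence $z^\ell(x)$ is smooth in $(\log x,\ell,A)$, and its derivatives of positive order are bounded uniformly in $x$. Equation \eqref{eq:foc} says that $\eta=e^{-z^\ell(\xi)}$, where
\begin{equation}\label{eq:fix}
\ell(r)=-\log\big\|e^{-z^\ell(\xi)}\big\|_{1-r},\qquad r\in I.
\end{equation}

We first bound the solutions of \eqref{eq:fix}. Since $|z^\ell(x)-z^\ell(1)|\le K|\log x|$ and $|1-r|\le K$, we have $|\ell(r)-z^\ell(1)|\le B(m)$. Taking $x=1$ in \eqref{eq:z} then gives
\[
\alpha|z^\ell(1)|\le|\alpha-1|B(m)+K|\log\chi_A(I)|.
\]
So the solutions are bounded and, by \eqref{eq:fix}, equicontinuous. This is uniform for $(m,A)$ in bounded sets and $\alpha$ in compact subsets of $(0,\infty)$.

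Next, give $(r,x)$ the joint law proportional to
\[
r\,e^{r(\alpha-1)\ell(r)+(r-1)z^\ell(x)}\chi_A(\dd r)\,m(\dd x).
\]
The derivative in $\ell$ of the right side of \eqref{eq:fix} is $(1-\alpha)Q$, where $Qf=\E[\,\E[f(r)\mid x]\mid r]$. The operator $Q$ is compact on $C(I)$. In $L^2$ of the law of $r$, which has support $I$, it satisfies $0\le\langle f,Qf\rangle\le\langle f,f\rangle$. Therefore $1+(\alpha-1)Q$ is injective on $C(I)$ for every $\alpha>0$, and so it is invertible. By compactness and the implicit function theorem, the number of solutions of \eqref{eq:fix} is finite and locally constant in $\alpha$. For $\alpha=1$ the right side does not depend on $\ell$, so this number is one.

The function $\varphi_\varrho$ is convex and decreasing, and concavity of the power mean gives $\|\eta'\|_{1-r}\le\|\eta\|_{1-r}^r\E^1[\eta^{-r}\eta']$. With \eqref{eq:foc} these facts yield
\[
\Phi(\eta',A)\ge\Phi(\eta,A)-\E^1[\xi(\eta'-\eta)].
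\]
Hence $\eta$ is a minimizer, and the minimum depends on $\xi$ only through $m$.

In \eqref{eq:fix} and in the minimum, $m$ enters only through integrals of smooth functions of $(\ell,A,x)$ whose derivatives grow polynomially in $x^{\pm1}$. The apparent singularity at $r=1$ is removed by using the integrand $(e^{(r-1)z}-1)/(r-1)$. The inverse of $1+(\alpha-1)Q$ is continuous in $(m,A)$, hence bounded on bounded sets. Repeated implicit differentiation shows that $\ell$ and $\cV_{\gamma,\chi}$ are smooth.

Finally, $\cV_{\gamma,\chi}(m_\bx,A)$ is an infimum of affine functions of $\bx$. It is therefore concave, with partial derivatives $\frac1ne^{-z^\ell(x_i)}$. By \eqref{eq:foc}, $\bx$ is a smooth function of this gradient, which proves (R1). By density, $p(x;m,A)=e^{-z^\ell(x)}$ for all $x$ and $m$. Now \eqref{eq:p}, \eqref{eq:bound}, (R2) and (R3) follow from the bounds above.
\end{proof}

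Our first result shows that this family is time-consistent for all market coefficients.

\begin{theorem}\label{thm:ex}
In any market, put
\[
\kappa_t=\frac{\mu_t}{\nu_t^2+\gamma\sigma_t^2},\qquad A_t=\int_0^t\kappa_s\mu_s\,\dd s .
\]
Then $V(m,t)=\cV_{\gamma,\chi}(m,A_t)$ is a regular forward performance process, and an optimal strategy is
\begin{equation}\label{eq:pi}
\pi_t^*=\frac{\mu_t}{\nu_t^2+\gamma\sigma_t^2}\cdot\frac{R(X_t^*;m_t^*,t)}{X_t^*}.
\end{equation}
The optimal wealth is $X^*_t=\int X^r_t\chi(\dd r)$. Here $X^r$ follows the strategy $r\kappa$, and its initial value is given by \eqref{eq:Xr} below with $\eta_{t_0}=p(\xi;m_{t_0},t_0)$.
\end{theorem}

\begin{proof}
Regularity follows from Proposition \ref{prop:V}. Consider the stochastic exponentials
\[
Z^0=\mathcal E\Big(-\int\gamma\kappa\sigma\,\dd W^0\Big),\qquad Z^1=\mathcal E\Big(-\int\kappa\nu\,\dd W\Big),\qquad Z=Z^0Z^1 .
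\]
Since $\kappa\nu^2+\gamma\kappa\sigma^2=\mu$, the process $ZX$ is a martingale for every admissible strategy.

Fix such a strategy and a time $s\ge t_0$. For $t\ge s$, put $\eta_t=p(X_s;m_s,s)Z_t/Z_s$. By \eqref{eq:bound}, all the processes below have moments of all orders, uniformly in $r\in I$. Given $\omega^0$, the ratio $Z^1_t/Z^1_s$ is lognormal and independent of $\eta_s$. Thus
\begin{equation}\label{eq:norm}
\|\eta_t\|_{1-r}=\|\eta_s\|_{1-r}\,\frac{Z^0_t}{Z_s^0}\exp\Big(-\frac r2\int_s^t\kappa^2\nu^2\,\dd t'\Big).
\end{equation}
Let $Y^r_t=e^{rA_t/2}\|\eta_t\|_{1-r}$. Then $\dd Y^r/Y^r=\frac r2\gamma\kappa^2\sigma^2\dd t-\gamma\kappa\sigma\dd W^0$, and It\^o's formula gives
\begin{equation}\label{eq:mart}
\dd\varphi_{r/\gamma}(Y^r_t)=(Y^r_t)^{1-r/\gamma}\,\gamma\kappa_t\sigma_t\,\dd W^0_t .
\end{equation}
Hence $\Phi(\eta_t,A_t)+\E^1[X_t\eta_t]$ is a martingale. It dominates $V(m_t,t)$, with equality at $t=s$. This proves the supermartingale property.

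Now take $s=t_0$ and define
\begin{equation}\label{eq:Xr}
X^r_t=e^{r(1-r/\gamma)A_t/2}\,\|\eta_t\|_{1-r}^{\,r-r/\gamma}\,\eta_t^{-r}.
\end{equation}
Then $X^r\eta=(Y^r)^{1-r/\gamma}\cdot(\eta/\|\eta\|_{1-r})^{1-r}$. By \eqref{eq:norm} and \eqref{eq:mart}, the two factors are exponential martingales, driven by $(r-\gamma)\kappa\sigma\,\dd W^0$ and $(r-1)\kappa\nu\,\dd W$. Dividing by $\eta$, we find that $X^r$ solves \eqref{eq:X} with $\pi=r\kappa$.

So $X^*=\int X^r\chi(\dd r)$ starts at $\xi$ and follows the bounded strategy $\kappa\int rX^r\chi(\dd r)/X^*$. The pair $(X_t^*,\eta_t)$ satisfies \eqref{eq:foc} at every time. Consequently $V(m^*_t,t)=\Phi(\eta_t,A_t)+\E^1[X^*_t\eta_t]$ is a martingale. Differentiating \eqref{eq:p} gives $R(X^*)=\int rX^r\chi(\dd r)$, which proves \eqref{eq:pi}.
\end{proof}

\begin{remark}
If $\gamma=1$, then $p$ does not depend on $m$, and $V$ is the population average of a criterion of \cite{MZ}. In general, \eqref{eq:pi} is Merton's rule with the common variance multiplied by $\gamma$.
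\end{remark}

\begin{remark}\label{rem:park}
Fix constants $\delta>0$, $\delta\neq1$, and $\theta\in(0,1)$. Consider the initial condition
\[
V_0(m)=\Big(1-\frac1\delta\Big)^{-1}\int\big(x\,\bar x^{-\theta}\big)^{1-1/\delta}m(\dd x),
\]
where $\bar x$ is an average of $m$.

Suppose first that $\bar x$ is the geometric mean, as in \cite{Park}. Then $p_x(x)$ has the sign of $\theta\delta\int v^{1-1/\delta}m(\dd v)-x^{1-1/\delta}$. This is positive at one atom of a sufficiently spread two-point law. Taking $h=\pm N$ on the two halves of that atom makes \eqref{eq:G} tend to $+\infty$ with $N$. So $V_0$ admits no forward performance process in the sense of Definition \ref{def:fp}. The proof of \cite[Theorem 10]{Park} keeps the conditional averages fixed while optimizing, which corresponds to the game.

Suppose now that $\bar x$ is the power mean of order $1-1/\delta$. By the reverse H\"older inequality, $V_0$ is then an increasing affine function of $\cV_{\gamma,\chi}(\cdot,0)$, where $\chi$ is the unit mass at $\delta$ and $\gamma=1+\theta(\delta-1)$. Formula \eqref{eq:pi} becomes
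\[
\pi_t^*=\frac{\mu_t\delta}{\Sigma_t-(1-\delta)\theta\sigma_t^2}.
\]
This is the portfolio of \cite[Theorem 10]{Park} for common coefficients. With the power mean as benchmark, it is a McKean--Vlasov optimum.
\end{remark}

\subsection{The mean field game}

For $V$ as in Theorem \ref{thm:ex}, we define the utility of an individual agent by
\[
U(x,m,t)=V(m,t)+\int\Big(\int_{x'}^xp(v;m,t)\,\dd v\Big)m(\dd x').
\]
It has zero volatility, it is strictly increasing and strictly concave in $x$, and $\int U\,\dd m=V$. Its relative risk tolerance $R/x$ is strictly increasing in $x$ unless $\chi$ is a point mass. Our second result shows that an agent with this utility does not wish to deviate.

\begin{theorem}\label{thm:game}
Let $m^*$ be the optimal flow of Theorem \ref{thm:ex}. For every admissible strategy, $U(X_t,m_t^*,t)$ is a supermartingale. For $\pi^*$ it is a martingale, and $\mathcal L^1(X_t^*)=m_t^*$. Thus $(U,\pi^*)$ is a forward mean field equilibrium.
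\end{theorem}

\begin{proof}
Let $\eta_t=p(X_t^*;m^*_t,t)=\eta_{t_0}Z_t/Z_{t_0}$, and define $Y^r$ as before. The convex conjugate of $U(\cdot,m_t^*,t)$ is
\[
\widetilde U_t(y)=\Phi(\eta_t,A_t)+\int(Y^r_t)^{1-r/\gamma}\,\varphi_r\big(y/\|\eta_t\|_{1-r}\big)\chi(\dd r).
\]
Indeed, both sides have the same derivative by \eqref{eq:p}, and the same $\E^1$-mean at $y=\eta_t$.

Fix $s\geq t_0$ and put $y_t=p(X_s;m_s^*,s)Z_t/Z_s$. By \eqref{eq:norm} and It\^o's formula, $\varphi_r(y_t/\|\eta_t\|_{1-r})$ is a martingale driven by $W$. It is orthogonal to the martingale $(Y^r)^{1-r/\gamma}$. Hence $\widetilde U_t(y_t)+X_ty_t$ is a martingale. It dominates $U(X_t,m_t^*,t)$, with equality at $t=s$. If $X=X^*$, then $y_t=\eta_t$ and equality holds at all times.
\end{proof}

\section{Admissible initial conditions}\label{sec4}

We now show that random coefficients leave room for no other regular criterion.

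\begin{definition}[Switching market]\label{def:sw}
A market is a \emph{switching market} if $(\mu,\nu,\sigma)$ is a time-homogeneous irreducible Markov chain in the filtration $\cF^0$, with finitely many states, on which $q$ takes the value $0$ and two different values $q_1,q_2\in(0,1)$. We call the states \emph{regimes}.
\end{definition}

Until Theorem \ref{thm:main}, $V$ is a regular forward performance process in a switching market. By (R2), $p(\cdot;m,t)$ is a diffeomorphism of $(0,\infty)$. We define $H$ and $u$ by
\[
p\big(H(z;m,t);m,t\big)=e^{-z},\qquad u(x;m,t)=\int_1^xp(v;m,t)\,\dd v .
\]
Then $H_z=R(H)$ and $1/K\le H_z/H\le K$.

\subsection{The Bellman equation}

For $m=\sum_iw_i\delta_{x_i}$ and $h\in\R^n$, we use the notation \eqref{eq:G} with $(X,h)=(x_i,h_i)$ on a set of probability $w_i$. We put $\cD=\lambda^{-2}\partial_t+\cG^h$.

\begin{proposition}\label{prop:hjb}
Almost surely, the following holds for all $t$ and all finitely supported $m$ such that $q_t<1$ or $m$ is empirical:
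\begin{equation}\label{eq:hjb}
\max_h\ \cD V=0 .
\end{equation}
The maximum is attained at $h_i=h(x_i)$, where
\begin{equation}\label{eq:h}
h(x)=-\frac{p(x)+qk(x)}{p_x(x)},\qquad k(x)=\int L(x,x')h(x')\,m(\dd x').
\end{equation}
If $q_t<1$, then for this $h$ and all $x>0$,
\begin{equation}\label{eq:master}
\cD u(x)=\frac{(p+qk)^2}{2p_x}(x)+C,
\end{equation}
where $C$ does not depend on $x$. Moreover, in the interior of a stay in a regime with $q<1$, the functions $V(m_\bx,t)$ and $u(x;m_\bx,t)$ are $C^\infty$ in all variables, including $t$.
\end{proposition}

\begin{proof}
Twice the quadratic part of $\cG^hV$ equals
\[
(1-q)\sum_iw_ih_i^2p_x(x_i)+q\Big(\sum_iw_ih_i^2p_x(x_i)+\sum_{i,j}w_iw_jh_ih_jL(x_i,x_j)\Big).
\]
For positive rational weights the bracket is negative definite, by \eqref{eq:emp} and (R1). By continuity it is negative semidefinite for all weights. So \eqref{eq:h} is an invertible linear system for the $h_i$, and it gives the maximizer. If $q<1$, this remains true when some weights vanish, because the system is then block triangular.

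Start from $m$ at a deterministic time $t_0$, and use a constant fraction on each atom. The drift in Proposition \ref{prop:ito} is right-continuous and nonpositive. Hence $\max_h\cD V\le0$ at $t_0$.

Under an optimal strategy the drift vanishes along a sequence $t_j\downarrow t_0$. Since the strategy is bounded, replacing $(X_{t_j},m_{t_j},t_j)$ by $(\xi,m,t_0)$ while keeping $\pi_{t_j}$ changes the drift by $o(1)$. Averaging the control over each atom does not decrease the drift, because $p_x<0$. Hence $\max_h\cD V\geq0$. This proves \eqref{eq:hjb} for a countable dense set of data. It extends to all data by continuity in $(w,\bx)$ and right-continuity in $t$.

Now differentiate \eqref{eq:hjb} along $(1-\varepsilon)m+\varepsilon\delta_x$ at $\varepsilon=0$. By the first order condition we may freeze the maximizer. We find that $\cD u+hp+\frac12h^2p_x+qhk$ does not depend on $x$, which is \eqref{eq:master}.

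Finally, within one regime with $q<1$, \eqref{eq:hjb} expresses $\partial_tV(\sum w_i\delta_{x_i},t)$ as a smooth function of the $w_i$, $p(x_i)$, $p_x(x_i)$ and $L(x_i,x_j)$. The functions $u$, $p$, $p_x$ and $L$ are themselves derivatives of $V$ in the weights and positions of additional atoms. So if all derivatives in weights and positions are $C^j$ in $t$, they are $C^{j+1}$ in $t$. Induction completes the proof.
\end{proof}

At an empirical measure, $\cD$ is an ordinary differential operator. Split each atom in two, and put
\begin{equation}\label{eq:split}
x_i^\pm=x_i+(a\pm b)h_i,\qquad m_{a,b}=\frac1{2n}\sum_i\big(\delta_{x_i^+}+\delta_{x_i^-}\big).
\end{equation}
By \eqref{eq:emp}, on functions of $(m_{a,b},t)$ and at $a=b=0$, we have $\partial_b=0$ and
\begin{equation}\label{eq:D}
\cD=\lambda^{-2}\partial_t+\partial_a+\tfrac q2\,\partial_a^2+\tfrac{1-q}2\,\partial_b^2 .
\end{equation}

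A criterion of zero volatility cannot jump when the regime changes. Therefore a restriction imposed by one regime holds in all of them.

\begin{lemma}\label{lem:transfer}
Consider a property defined by countably many non-strict inequalities between continuous adapted processes. Suppose that it holds almost surely at all rational times spent in one given regime. Then almost surely it holds at all times.
\end{lemma}

\begin{proof}
The set $N$ of pairs $(\omega^0,t)$ where the property fails is predictable, and its sections are open. Suppose that $N$ avoids the rational times spent in regime $j$. Then it avoids all times spent there, including the entrance times.

Let the chain jump from $i$ to $j$ at rate $\Lambda>0$. By compensation, the expected number of these jumps in $N$ is $\Lambda$ times the expected time spent in $N$ while in regime $i$. That time is therefore zero, and by openness $N$ avoids regime $i$. Irreducibility finishes the proof.
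\end{proof}

\subsection{The regime without common noise}

\begin{proposition}\label{prop:W}
Almost surely, for all $t$ and all empirical $m$,
\begin{equation}\label{eq:W}
H(z;m,t)=\int e^{rz}\chi_{m,t}(\dd r),
\end{equation}
where $\chi_{m,t}$ is a positive measure on $[1/K,K]$. The smallest point $r_-$ and the largest point $r_+$ of its support are deterministic and do not depend on $(m,t)$.
\end{proposition}

\begin{proof}
If $q=0$, then $h=R$. Equation \eqref{eq:hjb} and the $x$-derivative of \eqref{eq:master} become
\[
\lambda^{-2}\partial_tV+\tfrac12\int pR\,\dd m=0,\qquad(\lambda^{-2}\partial_t+\cG^R)p=\tfrac12(p^2/p_x)_x .
\]
Both extend to all $m\in\cP$ by continuity.

Let $m^*$ be an optimal flow starting from $m$ at a rational time $t_0$. Consider the event that the chain stays in a given regime with $q=0$ during $[t_0,t_0+\tau]$. There the drift of $V(m_t^*,t)$ is $\frac12\lambda^2\E^1[p_x(h-R)^2]$. It vanishes, so $h=R(X^*)$ almost everywhere. Apply Proposition \ref{prop:ito} to $p(x;\cdot,\cdot)$, with $\sigma=0$. It shows that $P(x,t)=p(x;m_t^*,t)$ solves $\partial_tP=\frac12\lambda^2(P^2/P_x)_x$ on this interval. By Lemma \ref{lem:widder}, $e^{z^2/(2\lambda^2\tau)}H(z;m,t_0)$ is exponentially convex.

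This conclusion is $\cF^0_{t_0}$-measurable, and the event has positive conditional probability whenever the chain is in that regime at $t_0$. So the conclusion holds almost surely in that regime, for every integer $\tau$. Letting $\tau\to\infty$, we see that $H(\cdot;m,t_0)$ is exponentially convex. Lemma \ref{lem:transfer} and continuity in $m$ give \eqref{eq:W}, and the bounds on $H_z/H$ locate the support.

By (R3), $\log p(x;m,t)-\log p(x;\delta_1,0)$ is bounded in $x$. Hence $H(\cdot;m,t)$ and $H(\cdot;\delta_1,0)$ have the same exponential rates at $\pm\infty$. These rates are $r_\pm$.
\end{proof}

\subsection{The regimes with both noises}

By \eqref{eq:W}, $H$ is an entire function of $z$. The next proposition is the central step.

\begin{proposition}\label{prop:E}
Almost surely, for all $t$ and all empirical $m$, there is $\gamma(m,t)>0$ such that
\begin{equation}\label{eq:E}
\int L(x,x')R(x')\,m(\dd x')=\big(1-\gamma(m,t)\big)\,p(x)\qquad\text{for all }x>0 .
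\end{equation}
\end{proposition}

\begin{proof}
Fix a time in the interior of a stay in a regime with $q=q_1$.

\emph{Step 1: a quotient without poles.} Let $v(z)=u(H(z))-e^{-z}H(z)$, so that $v_z=e^{-z}H$. We evaluate $v$ and $H$ at $(m_{a,b},t)$. By Lemma \ref{lem:hol}, their derivatives in $(a,b,t)$ are entire in $z$. In particular, $\cD v$ and $J=\partial_aH$ are entire.

For real $z$, put $x=H(z)$. We have $\partial_ap=k$ and $\partial_bp=0$. Therefore
\begin{equation}\label{eq:J}
J=-\frac k{p_x},\qquad H_z=-\frac p{p_x},\qquad\frac J{H_z}=\frac kp .
\end{equation}
The first derivatives of $v$ and $u$ in $(a,b,t)$ coincide. Also $\partial_b^2v=\partial_b^2u$ and $\partial_a^2v=\partial_a^2u-k^2/p_x$. Hence \eqref{eq:master} and \eqref{eq:D} give
\[
-2e^z(\cD v-C)=H_z+2qJ-q(1-q)\frac{J^2}{H_z}.
\]
Since $q(1-q)\neq0$, the function $J^2/H_z$ is entire. So $J$ vanishes at every complex zero of $H_z$.

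\emph{Step 2: $\Theta=J/H_z$ is entire.} Keep $t$ fixed, and solve $\dot x_i(s)=h(x_i(s);m_{\bx(s)})$ for small $|s|$, with $m_{\bx(0)}=m$. Write $H(z,s)=H(z;m_{\bx(s)},t)$. By Lemma \ref{lem:hol} this is a smooth family of entire functions. Its derivative $\partial_sH$ is the function $J$ of Step 1 at $m_{\bx(s)}$.

Take a disc whose boundary contains no zero of $H_z(\cdot,0)$. For small $|s|$, the number of zeros of $H_z(\cdot,s)$ in the disc, counted with multiplicity, is constant. In any open interval of such $s$, choose a point at which the number of distinct zeros is largest. Near that point each zero $\zeta(s)$ keeps its multiplicity $j$. It is a simple zero of $\partial_z^jH$, so it is smooth in $s$.

Differentiating $\partial_z^iH(\zeta(s),s)=0$ gives $\partial_z^iJ(\zeta)=0$ for $1\le i\le j-1$. Step 1 gives $J(\zeta)=0$. Thus $J/H_z$ is holomorphic in the disc for a dense set of $s$. These quotients converge uniformly on the boundary as $s\to0$, and hence inside. So $J/H_z$ is holomorphic in the disc at $s=0$ as well.

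\emph{Step 3: $\Theta$ is constant.} Consider
\[
S(w,s)=\int\frac r{w-r}\,\chi_{m_{\bx(s)},t}(\dd r),\qquad w\in\mathbb C\setminus[1/K,K].
\]
For real $w\in[K+1,K+2]$,
\[
S(w,s)=\int_0^\infty e^{-wz}H_z(z,s)\,\dd z=\int_{H(0,s)}^\infty p(x;m_{\bx(s)},t)^w\,\dd x .
\]
By (R2) and (R3), each $s$-derivative of the last integrand is at most $Cx^{-w/K}$. So Lemma \ref{lem:hol} shows that $\partial_sS$ is holomorphic off the segment $[1/K,K]$. We have
\[
H(z,s)=\frac1{2\pi i}\oint e^{wz}S(w,s)\frac{\dd w}w
\]
on any contour that surrounds the segment closely. Differentiating in $s$, we obtain
\[
|J(z)|\le C_\varepsilon\, e^{K|\operatorname{Re}z|+\varepsilon|z|}\qquad\text{for every }\varepsilon>0 .
\]

We now use three classical facts \cite[Chapters I, III and V]{Le}. An entire quotient of functions of exponential type is of exponential type. A function of exponential type that is bounded on a line has completely regular growth. The indicator of a product is the sum of the indicators if one factor has completely regular growth.

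The function $H_z$ is bounded on the imaginary axis. Its indicators in the two imaginary directions are therefore nonpositive, and they vanish because their sum is nonnegative. It follows that $\Theta$ is of exponential type, with nonpositive indicator in both imaginary directions. On the real axis, $\Theta=k/p=\partial_s\log p$ is bounded, by \eqref{eq:J} and (R3). By the Phragm\'en--Lindel\"of theorem \cite[Theorem 6.2.4]{Bo}, $\Theta$ is bounded in the plane. Hence it is constant.

\emph{Step 4: conclusion.} We have shown that $k=\Theta p$. By \eqref{eq:h}, $h=(1+q\Theta)R$. The factor $1+q\Theta$ is not zero, since $h=0$ would give $\Theta=0$. So the left side of \eqref{eq:E}, divided by $p(x)$, does not depend on $x$. By Lemma \ref{lem:transfer}, this holds at all times, and it defines $\gamma$. The Hessian in (R1), evaluated on the vector $(R(x_i))_i$, equals $-\gamma\int pR\,\dd m$. Therefore $\gamma>0$.
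\end{proof}

The function $\gamma(m_\bx,t)$ is smooth in $\bx$ and continuous in $t$. By \eqref{eq:E}, in every regime the maximizer and the Bellman equation at an empirical measure are
\begin{equation}\label{eq:c}
h=cR,\qquad c=\frac1{1-q+q\gamma},\qquad \partial_tV=-\frac{\lambda^2c}2\int pR\,\dd m .
\end{equation}

It is convenient to use the dual coordinates $z_i=-\log p(x_i;m_\bx,t)$. By (R1), the map $\bx\mapsto\bz$ is a diffeomorphism onto a connected open subset of $\R^n$. Let $T=\sum_i\partial_{z_i}$. By \eqref{eq:E}, the vector field $\sum_iR(x_i)\partial_{x_i}$ sends $\log p(x;m_\bx,t)$ to $1-\gamma$ for each fixed $x$, and it sends each $z_i$ to $\gamma$. Consequently
\begin{equation}\label{eq:T}
T=\frac1\gamma\sum_iR(x_i)\partial_{x_i},\qquad T\,R(x;\cdot,t)=0\quad\text{for each fixed }x .
\end{equation}

\begin{proposition}\label{prop:Tg}
Almost surely, $T\gamma=0$ for all $t$ and all empirical $m$.
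\end{proposition}

\begin{proof}
\emph{Case 1: $r_-<r_+$.} Fix $x>0$ and a time in the interior of a stay in a regime with $q\in\{q_1,q_2\}$. We compute $\cD\psi$ in two ways, where $\psi(m,t)=1/R(x;m,t)=-\partial_x\log p$.

Since $p+qk=cp$, equation \eqref{eq:master} gives $\cD p=\frac12c^2p(1-R_x)$. Moreover, $\partial_b\log p=0$, and $\partial_a\log p=c(1-\gamma)$ does not depend on $x$. So $\cD\log p+\frac12c^2R_x$ does not depend on $x$, and
\begin{equation}\label{eq:Dpsi}
\cD\psi=\tfrac12c^2R_{xx}(x).
\end{equation}

For the second computation, let $P_i^\pm=p(x_i^\pm;m_{a,b},t)=e^{-z_i^\pm}$, with the notation \eqref{eq:split}. We let $\cD$ act on these functions of $(a,b,t)$ by \eqref{eq:D}. With $h$ frozen, $\cD V(m_\bx,t)$ attains its maximum over $\bx$ at the given point, by \eqref{eq:hjb}. Differentiating in $x_i$ gives $\cD(P_i^++P_i^-)=0$. The symmetry $b\mapsto-b$ then gives $\cD P_i^\pm=0$. Using \eqref{eq:E} and \eqref{eq:c}, we obtain
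\[
\partial_az_i^\pm=c\gamma,\qquad\partial_bz_i^\pm=\pm c,\qquad\cD z_i^\pm=\tfrac12c^2(q\gamma^2+1-q).
\]

Write $\hat\psi$ for $\psi$ as a function of $t$ and the $2n$ dual coordinates, and put $T'=\sum_i(\partial_{z_i^+}-\partial_{z_i^-})$. The first and third quantities above are the same for all coordinates, and $T\hat\psi=0$. So the chain rule gives $\cD\psi=\lambda^{-2}\partial_t\hat\psi+\frac12(1-q)c^2\,T'^2\hat\psi$. Comparing with \eqref{eq:Dpsi},
\[
\lambda^{-2}\partial_t\hat\psi=\tfrac12c^2\big(R_{xx}(x)-(1-q)T'^2\hat\psi\big)\qquad\text{on }\{z_i^+=z_i^-\text{ for all }i\}.
\]

The field $T$ is tangent to this set and commutes with $\partial_t$ and $T'$. By \eqref{eq:T}, it annihilates the left side and the bracket. Since $T(c^2)=-2qc^3\,T\gamma$, we conclude that
\begin{equation}\label{eq:res}
T\gamma\cdot\big(R_{xx}(x)-(1-q)T'^2\hat\psi\big)=0 .
\end{equation}
This identity involves only $V(\cdot,t)$. By Lemma \ref{lem:transfer}, it holds at all times for both $q=q_1$ and $q=q_2$. Hence $T\gamma\cdot R_{xx}(x)=0$ for all $x$. If $R_{xx}$ vanished identically, then $R/x$ would be constant by (R2), contrary to $r_-<r_+$. So $T\gamma=0$.

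\emph{Case 2: $r_-=r_+=r$.} Here $p$ is a multiple of $x^{-1/r}$, and $R=rx$. Let $y(m)$ be the logarithm of the power mean of $m$ of order $1-1/r$. The gradients of $V(m_\bx,t)$ and $y(m_\bx)$ are parallel. The level sets of $y(m_\bx)$ are connected, being convex in the variables $x_i^{1-1/r}$ (or $\log x_i$ if $r=1$). Hence $V(m,t)=g(y(m),t)$ with $g_y>0$. Equations \eqref{eq:E} and \eqref{eq:c} give
\[
\gamma=r\Big(1-\frac{g_{yy}}{g_y}\Big),\qquad
\partial_tg=\frac{\lambda^2}{2q_j}\,\frac{g_y^2}{g_{yy}-\vartheta_jg_y}\quad\text{when }q=q_j,\qquad\vartheta_j=1+\frac{1-q_j}{q_jr}.
\]

It follows that, when $q=q_j$, the function $g_ye^{-\vartheta_jy}$ solves the equation of Lemma \ref{lem:widder} in the variable $e^{\vartheta_jy}$, with constant $\lambda^2/q_j$. At every time, define $G_j$ by
\[
G_j\big(\vartheta_jy-\log g_y(y,t)\big)=e^{\vartheta_jy}.
\]
The argument of $G_j$ has derivative $\vartheta_j-1+\gamma/r>\vartheta_j-1>0$ in $y$. So $G_j$ is defined on $\R$, and $0<G_j'/G_j<\vartheta_j/(\vartheta_j-1)$. Arguing as in Proposition \ref{prop:W}, with arbitrarily long stays and Lemma \ref{lem:transfer}, we find that $G_1$ and $G_2$ are exponentially convex at all times. They are therefore entire and of exponential type.

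Label the regimes so that $\vartheta_1>\vartheta_2$. For real $z$ and $y=\vartheta_1^{-1}\log G_1(z)$,
\begin{equation}\label{eq:G12}
G_2\big(z-(\vartheta_1-\vartheta_2)y\big)=e^{\vartheta_2y}.
\end{equation}
This identity continues analytically along every path that avoids the zeros of $G_1$.

Suppose that $G_1$ has a zero $z_0$ of order $l$, and continue \eqref{eq:G12} to a punctured neighbourhood of $z_0$. There $z$ is a holomorphic function of $e^{\vartheta_1y/l}$. Hence \eqref{eq:G12} holds for all $y$ in a left half-plane, with $z=z(y)\to z_0$ uniformly as $\operatorname{Re}y\to-\infty$. By Rouch\'e's theorem, every large real $z'$ equals $z(y)-(\vartheta_1-\vartheta_2)y$ for some $y$ within distance $1$ of $(z_0-z')/(\vartheta_1-\vartheta_2)$. Thus $G_2(z')\to0$ as $z'\to+\infty$. This is impossible, because $G_2$ is positive and increasing.

So $G_1$ has no zeros, and it is a single exponential. Then $\log g_y$ is affine in $y$, and $\gamma$ does not depend on $m$.
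\end{proof}

\subsection{The classification}

We can now prove the main result.

\begin{theorem}\label{thm:main}
For a function $V_0:\cP\to\R$, the following are equivalent.
\begin{enumerate}
\item[(i)] In every market, $V_0$ is the initial condition of a regular forward performance process.
\item[(ii)] In some switching market, $V_0$ is the initial condition of a regular forward performance process.
\item[(iii)] $V_0=\cV_{\gamma,\chi}(\cdot,0)+C$ for a constant $C$, a number $\gamma>0$ and a nonzero finite measure $\chi$ with compact support in $(0,\infty)$.
\end{enumerate}
The triple $(\gamma,\chi,C)$ is unique. In a switching market, the only regular forward performance process with this initial condition is $\cV_{\gamma,\chi}(m,A_t)+C$.
\end{theorem}

\begin{proof}
Theorem \ref{thm:ex} shows that (iii) implies (i), and (i) clearly implies (ii). Let $V$ be as in (ii).

\emph{Step 1: dependence on the measure.} Fix $t$ and $n$, and use the dual coordinates. The function $\Psi(\bz)=V(m_\bx,t)-\frac1n\sum_ix_ie^{-z_i}$ satisfies $\partial_{z_i}\Psi=\frac1nx_ie^{-z_i}$.

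By \eqref{eq:T} and Proposition \ref{prop:Tg}, both $\gamma$ and the function $R$ are constant along the flow of $T$. Since $H_z=R(H)$, the flow starting at $m=m_\bx$ is $x_i(s)=H(z_i+s/\gamma;m,t)$, and it exists for all real $s$. Therefore
\begin{equation}\label{eq:Psi}
\partial_{z_i}\Psi(\bz+s\mathbf 1)=\frac1n\int e^{(r-1)z_i}\,e^{(r/\gamma-1)s}\,\chi_{m,t}(\dd r),\qquad\gamma=\gamma(m,t).
\end{equation}

Let $\eta$ take the values $e^{-z_i}$ with equal probabilities, and put $\ell_\bz(r)=-\log\|\eta\|_{1-r}$. Let $\beta_\bz$ be the image of $e^{(r-1)\ell_\bz(r)}\chi_{m,t}(\dd r)$ under $r\mapsto\varrho=r/\gamma$. Summing \eqref{eq:Psi} over $i$ gives
\[
\partial_s\Psi(\bz+s\mathbf 1)=\int e^{(\varrho-1)s}\beta_\bz(\dd\varrho).
\]
Note that $\partial_{z_i}\ell_\bz(r)=\frac1ne^{(r-1)(z_i-\ell_\bz(r))}$. Equating the mixed derivatives in $s$ and $z_i$, we obtain
\[
\partial_{z_i}\int e^{(\varrho-1)s}\beta_\bz(\dd\varrho)=\int e^{(\varrho-1)s}\,(\varrho-1)\,(\partial_{z_i}\ell_\bz)(\gamma\varrho)\,\beta_\bz(\dd\varrho).
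\]

Apply Lemma \ref{lem:ode} along smooth paths. It shows that the support of $\beta_\bz$ does not depend on $\bz$. The largest point of this support is $r_+/\gamma$, so $\gamma=\gamma_t$ does not depend on $m$. The same lemma now shows that $e^{-(\varrho-1)\ell_\bz(\gamma_t\varrho)}\beta_\bz$ does not depend on $\bz$. In other words,
\[
\chi_{m,t}(\dd r)=\|\eta\|_{1-r}^{\,r-r/\gamma_t}\,\chi^t(\dd r)
\]
for one measure $\chi^t$. Neither $\gamma_t$ nor $\chi^t$ depends on $n$, since $\delta_1$ is an empirical measure for every $n$.

The identities $x_i=H(z_i;m,t)$ are now exactly \eqref{eq:foc} for $(\gamma_t,\chi^t)$ and $A=0$. By Proposition \ref{prop:V}, the empirical projections of $V(\cdot,t)$ and $\cV_{\gamma_t,\chi^t}(\cdot,0)$ have the same gradients. By density, the two functions differ by a constant on $\cP$. Taking $t=0$ proves (iii).

\emph{Step 2: dependence on time.} Let $P(x,t)=\partial_xV(\delta_x,t)$. By \eqref{eq:E}, $P_x=-\gamma_tP/R$. So \eqref{eq:c} gives $\partial_tP=\frac12\lambda^2c\gamma_t(P^2/P_x)_x$. By \eqref{eq:foc}, the corresponding inverse function is
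\begin{equation}\label{eq:dirac}
G(z,t)=\int e^{rz/\gamma_t}\chi^t(\dd r).
\end{equation}
It is locally Lipschitz in $t$ and satisfies \eqref{eq:heat} with coefficient $\lambda^2c\gamma_t$.

Apply Lemma \ref{lem:ode} to the image of $\chi^t$ under $r\mapsto r/\gamma_t$, with $\phi=-\frac12\lambda^2c\gamma_t\varrho(\varrho-1)$. The largest point $r_+/\gamma_t$ of the support is constant, so $\gamma_t=\gamma$ is constant. Then $\lambda^2c=\dd A_t/\dd t$, and the lemma gives $\chi^t=\chi_{A_t}$ with $\chi=\chi^0$. Thus $V(m,t)-\cV_{\gamma,\chi}(m,A_t)$ does not depend on $m$. Both terms satisfy \eqref{eq:hjb}, so the difference does not depend on $t$ either.

\emph{Step 3: uniqueness of the parameters.} By \eqref{eq:p}, $V_0$ determines $\max\supp\chi$. By \eqref{eq:dirac}, it determines the image of $\chi$ under $r\mapsto r/\gamma$. Together these determine $\gamma$ and $\chi$, and then $C$.
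\end{proof}

\begin{remark}
Two values of $q$ in $(0,1)$ are needed in Definition \ref{def:sw}. Suppose that $q$ takes only the values $0$ and $q_1$, and consider $V=g(y(m),t)$ as in Case 2 of Proposition \ref{prop:Tg}. When $q=0$, the Bellman equation only translates $g$ in $y$. When $q=q_1$, it is equivalent to \eqref{eq:heat} for $G_1$. We may therefore start with $G_1$ equal to a sum of two exponentials with exponents in $(0,\vartheta_1/(\vartheta_1-1))$. This gives a regular criterion for which $\gamma$ depends on $m$.
\end{remark}

\section{Conclusion}\label{sec5}

We have classified the regular measure dependent forward performance processes of a population with positive wealth in a switching market. Each is described, up to an additive constant, by a measure $\chi$ on risk tolerances and a number $\gamma$ that weighs common against idiosyncratic risk. The same initial conditions remain admissible in every market with common random coefficients, so the coefficients can be revised at any time. Each of them gives an explicit optimal portfolio and a mean field equilibrium. Risk tolerance may depend on wealth and on the population, but the ratio $\gamma$ must be constant.

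We do not know whether the classification survives without (R3), or in markets where the common noise never vanishes. Wealth on the whole real line and coefficients with idiosyncratic randomness are also left open.

\end{document}
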